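# Query Lower Bounds for Generalized Variational Inequalities on Hilbert Lattices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nishimura and Ok showed that a generalized variational inequality on a weakly compact and convex sublattice of a separable Hilbert lattice is solvable if its correspondence $\Gamma$ is compact-valued and $\mathrm{id}-\Gamma$ is upper order-preserving. When $\Gamma$ is single-valued and the domain is a cube of fixed dimension, an $\varepsilon$-solution can be found with polylogarithmically many evaluations. We show that this fails for correspondences, even convex-valued ones, when no continuity is assumed. On the unit square, the deterministic query complexity is $\Theta(1/\varepsilon)$, and the randomized complexity is $\varepsilon^{-1/2}$ up to a logarithmic factor. The randomized complexity rises to $1/\varepsilon$, up to logarithmic factors in dimension three and up to constants in each higher dimension. If $\mathrm{id}-\Gamma$ is also lower order-preserving, the convex-valued planar problem becomes polylogarithmic, but each of these lower bounds returns one dimension higher.

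Mathematics Subject Classification (2020): 90C33, 68Q17, 47H10.
Keywords: Variational inequalities, order-preserving correspondences, query complexity.

## 1 Introduction

Order-theoretic existence proofs often come with fast algorithms. Let $K=[0,1]^d$, and let $F:K\to\mathbb R^d$ be a map such that $\mathrm{id}_K-F$ is order-preserving. The solutions of the associated variational inequality are the fixed points of the order-preserving map $\Pi_K\circ(\mathrm{id}_K-F)$, where $\Pi_K$ is the metric projection. The Knaster–Tarski theorem provides such a point. Nested bisection finds one up to a residual of $\varepsilon$ with $O(\log^d(1/\varepsilon))$ evaluations of $F$ (Dang, Qi and Ye (2020)). Neither step needs $F$ to be continuous.

Nishimura and Ok (2012, Theorem 3.1) extended the first step to set-valued problems. Suppose that $K$ is a weakly compact and convex sublattice of a separable Hilbert lattice, $\Gamma$ is compact-valued, and $\mathrm{id}_K-\lambda\Gamma$ is upper order-preserving for some positive function $\lambda$. They proved that $\mathbf{GVI}(K,\Gamma)$ then has a solution. Their argument belongs to the line of Smithson (1971) and Fujimoto (1984), and it amounts to climbing from the least element of $K$. On a cube, this ascent reaches an $\varepsilon$-solution in $O(1/\varepsilon)$ steps. We ask whether their theorem can be improved so as to recover the second step as well. We find that it cannot: from dimension two on, no deterministic method beats the ascent by more than a constant factor.

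A simple picture explains why set values matter. In the plane, the segment joining $x+(1,-2)$ to $x+(-2,1)$ contains no point above $x$. Yet it dominates every point that is at most $1$ ahead of $x$ in one coordinate and at least $2$ behind in the other. A correspondence can therefore take this value at most points of its domain while remaining consistent with an ascent that takes place elsewhere. An evaluation then says nothing about the side on which the ascent passes.

To state the results, put $N:=1/\varepsilon$, fix $d$, and let $\Gamma$ have compact and convex values. The worst-case number of evaluations needed to find an $\varepsilon$-solution on $[0,1]^d$ is as follows. Every entry is $O(N)$.

| $\mathrm{id}-\Gamma$ | Algorithm | $d=2$ | $d=3$ | $d=4$ | $d\ge5$ |
|---|---|---|---|---|---|
| upper order-preserving | deterministic | $\Theta(N)$ | $\Theta(N)$ | $\Theta(N)$ | $\Theta(N)$ |
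| upper order-preserving | randomized | $\Omega(\sqrt N)$, $O(\sqrt N\log N)$ | $\Omega(N/\log^2N)$ | $\Theta(N)$ | $\Theta(N)$ |
| order-preserving | deterministic | $\Theta(\log^2N)$ | $\Theta(N)$ | $\Theta(N)$ | $\Theta(N)$ |
| order-preserving | randomized | $\Theta(\log^2N)$ | $\Omega(\sqrt N)$ | $\Omega(N/\log^2N)$ | $\Theta(N)$ |

The closest earlier work concerns single-valued maps. Etessami, Papadimitriou, Rubinstein and Yannakakis (2020) proved the planar $\Omega(\log^2N)$ bound used in the table. Higher powers of the logarithm are necessary in higher dimensions (Liu and Wang (2026), Zólomy (2026)), and the upper bounds have been much improved (Chen et al. (2026)). In fixed dimension all of these bounds are polylogarithmic. The upper bounds also cover the correspondences of Zhou (1994), which have order-preserving greatest selections. Etessami et al. showed that finding the *least* fixed point takes $\Omega(N)$ queries, whereas our bounds concern finding *any* approximate solution.

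Polynomial lower bounds for Brouwer fixed points go back to Hirsch, Papadimitriou and Vavasis (1989), but their instances are not order-preserving. The complexity of Kakutani's theorem is studied by Papadimitriou, Vlatakis-Gkaragkounis and Zampetakis (2022), and that of set-valued contractions by Vlatakis-Gkaragkounis and Xiong (2026). We know of no earlier bound beyond the polylogarithmic ones for the problems in the table.

Our probabilistic tools come from the study of local search. They are the sampling method of Aldous (1983), the resampling argument of Aaronson (2006), and the unpredictable paths of Benjamini, Pemantle and Peres (1998) and Häggström and Mossel (1998). Such paths were used for oracle lower bounds by Bubeck and Mikulincer (2020). Our contribution is geometric: we hide a path in a correspondence while preserving order and keeping the convex values from creating new solutions.

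The paper proceeds as follows. Section 2 fixes the model. Section 3 treats the plane, and Section 4 treats randomized algorithms in higher dimensions. Section 5 adds the hypothesis of lower order-preservation. Section 6 carries the lower bounds to general Hilbert lattices and to strategic games.

## 2 Preliminaries

**Order-Preserving Correspondences.** We give $\mathbb R^d$ the coordinatewise order and the maximum norm $\|\cdot\|$. The unit vectors are $e_1,\dots,e_d$, and $\mathbf 1$ is their sum. For $S\subseteq\mathbb R^d$, let $S^\downarrow:=S-\mathbb R^d_+$ and $S^\uparrow:=S+\mathbb R^d_+$. Note that $S\subseteq T^\downarrow$ implies $\operatorname{co}S\subseteq(\operatorname{co}T)^\downarrow$.

Correspondences have nonempty values. A correspondence $f$ is **upper order-preserving** if $x\le x'$ implies $f(x)\subseteq f(x')^\downarrow$. It is **lower order-preserving** if $x\le x'$ implies $f(x')\subseteq f(x)^\uparrow$, and **order-preserving** if it has both properties. We call $x$ a **$\delta$-fixed point** of $f$ if $\|x-y\|\le\delta$ for some $y\in f(x)$.

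A **box** is a product of compact intervals. The Euclidean projection $\Pi_B$ onto a box $B$ truncates each coordinate. Hence it is order-preserving and $1$-Lipschitz for $\|\cdot\|$.

**Generalized Variational Inequalities.** Until Section 6, $K:=[0,1]^d$. Given $\Gamma:K\rightrightarrows\mathbb R^d$, the problem $\mathbf{GVI}(K,\Gamma)$ asks for an $x\in K$ such that some $y\in\Gamma(x)$ satisfies $\langle y,x'-x\rangle\ge0$ for all $x'\in K$. Its solutions are the fixed points of the natural correspondence
$$g:=\Pi_K\circ(\mathrm{id}_K-\Gamma).$$
An **$\varepsilon$-solution** is an $\varepsilon$-fixed point of $g$.

Let $\mathcal U_d$ be the class of all compact- and convex-valued $\Gamma$ for which $\mathrm{id}_K-\Gamma$ is upper order-preserving. Let $\mathcal O_d$ be the subclass for which it is order-preserving. We have normalized $\lambda$ to $1$, as $\Gamma$ and $\lambda\Gamma$ give the same solutions.

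**Query Complexity.** A query at $x$ returns the entire set $\Gamma(x)$. Queries may be adaptive, and computation between them is free. For a class $\mathcal C$, let $\operatorname{det}(\mathcal C,\varepsilon)$ be the least worst-case number of queries with which a deterministic algorithm finds an $\varepsilon$-solution for every member of $\mathcal C$. Define $\operatorname{ran}(\mathcal C,\varepsilon)$ in the same way for randomized algorithms that succeed with probability at least $2/3$ on every member. Asymptotic statements refer to $\varepsilon\to0$ with $d$ fixed.

The usual ascent gives the following bound.

**Proposition 2.1.** *For every $d$, we have $\operatorname{det}(\mathcal U_d,\varepsilon)\le d/\varepsilon+1$.*

*Proof.* The correspondence $g$ is upper order-preserving. Start at $x^0:=0\in g(0)^\downarrow$. Given $x^t\in g(x^t)^\downarrow$, choose $x^{t+1}\in g(x^t)$ with $x^{t+1}\ge x^t$. Then $x^{t+1}\in g(x^{t+1})^\downarrow$. Unless $x^t$ is an $\varepsilon$-solution, this step raises the sum of the coordinates by more than $\varepsilon$. ∎

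**Two Tools for Lower Bounds.** Our examples will be self-correspondences on large boxes. The first lemma converts them into variational inequalities.

**Lemma 2.2.** *Let $r\le d$, and let $B\subseteq\mathbb R^r$ be a box with sides at most $L$. Let $\mathcal F$ be a family of compact- and convex-valued, upper order-preserving self-correspondences on $B$. If $3L\varepsilon\le\delta$, any algorithm for $\varepsilon$-solutions in $\mathcal U_d$ yields one for $\delta$-fixed points in $\mathcal F$, with the same cost and success probability. If the members of $\mathcal F$ are order-preserving, an algorithm for $\mathcal O_d$ suffices.*

*Proof.* Translate $B$ into $[0,L]^r$. Define $\Phi:B\to K$ and $\Psi:K\to B$ by
$$\Phi(y):=\tfrac13\mathbf 1+\tfrac1{3L}(y,0),\qquad \Psi(x):=\Pi_B\big(3L(x_1,\dots,x_r)-L\mathbf 1\big).$$
Both maps are order-preserving, $\Phi$ is affine, $\Psi$ is $3L$-Lipschitz, and $\Psi\circ\Phi=\mathrm{id}_B$. For $f\in\mathcal F$, put $\Gamma:=\mathrm{id}_K-\Phi\circ f\circ\Psi$. This correspondence is in the required class, and a query to it costs one query to $f$. If $x$ is an $\varepsilon$-solution, then $\|x-\Phi(y)\|\le\varepsilon$ for some $y\in f(\Psi(x))$. Hence $\|\Psi(x)-y\|\le\delta$. ∎

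**Remark 2.1.** Bounds obtained from Lemma 2.2 also hold if accuracy is measured in the inequality itself. Suppose that $0\ne y\in\Gamma(x)$ and $\langle y,x'-x\rangle\ge-\varepsilon$ for all $x'\in K$. As $x-y\in[\frac13,\frac23]^d$, we may take $x':=x-y-y/(3\|y\|)$. This gives $\|y\|\le3\varepsilon$.

The second lemma is a version of the argument of Aaronson (2006).

**Lemma 2.3.** *Let $f,f'$ be random self-correspondences on a box $B$, and let $Z,Z'$ be random subsets of $B$, all taking finitely many values. Assume that the pairs $(f,Z)$ and $(f',Z')$ are exchangeable and that*

*(i) $f=f'$ outside $Z\cup Z'$;*

*(ii) every $\delta$-fixed point of $f$ lies in $Z$;*

*(iii) $\Pr(x\in Z'\mid f)\le p$ for every $x\in B$.*

*If a randomized algorithm with $q$ queries finds a $\delta$-fixed point of each possible $f$ with probability at least $2/3$, then $q+1\ge1/(3p)$.*

*Proof.* By averaging, some deterministic algorithm with $q$ queries succeeds on the random $f$ with probability at least $2/3$. Count its output as one more query. By (i), its runs on $f$ and $f'$ make the same queries up to and including the first query in $Z\cup Z'$. By (ii), there is such a query whenever the run on $f$ succeeds.

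By exchangeability, this query is as likely to lie in $Z$ as in $Z'$. The run on $f$ is determined by $f$, so by (iii) the latter probability is at most $(q+1)p$. Thus $2/3\le2(q+1)p$. ∎

## 3 Generalized Variational Inequalities in the Plane

**The Lower Bounds.** Our first result says that Proposition 2.1 has the right order in $\varepsilon$ as soon as $d\ge2$.

**Theorem 3.1.** *For every $d\ge2$,*
$$\operatorname{det}(\mathcal U_d,\varepsilon)=\Theta(1/\varepsilon)\quad\text{and}\quad\operatorname{ran}(\mathcal U_d,\varepsilon)=\Omega(\varepsilon^{-1/2}).$$
*The lower bounds hold even for problems that have a unique solution and whose values are points or segments.*

The examples encode a linked list. Fix $n\ge2$ and a set $A\subseteq\{0,\dots,n-1\}$ with $0\in A$, and let $\omega:=\max A$. For $i\in A\setminus\{\omega\}$, let $\sigma(i)$ be the next element of $A$. Put $\sigma(\omega):=\omega$, and put $\sigma(i):=\bot$ for $i\notin A$. Define two subsets of $\mathbb Z^2_+$ by
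$$W_1:=\{(i,j):i\in A,\ j<i\}\cup\{(\omega,\omega)\},$$
$$W_2:=\{(i,j):j\in A,\ i<\sigma(j)\}\cup\{(\omega,\omega)\},$$
and let $W:=W_1\cup W_2$. No element of $A$ lies strictly between $j$ and $\sigma(j)$, so $W_1\cap W_2=\{(\omega,\omega)\}$. For each $j\in A$ we have $(j,j)\in W_2$ and $(\sigma(j),j)\in W_1$. In particular, $(0,0)\in W$. For $\{k,l\}=\{1,2\}$, these facts and the definitions give:

(W1) $W_k$ is closed under decreasing the $l$th coordinate within $\mathbb Z^2_+$.

(W2) If $b\in W_k\setminus\{(\omega,\omega)\}$, then $b+e_l\in W$.

Let $Q:=[-2,3n]^2$ and $Q_+:=[0,3n]^2$. The **cell** of $x\in Q_+$ is $a:=\lfloor x/3\rfloor$, taken coordinatewise. Define $m:Q_+\to Q_+$ by
$$m_k(x):=\begin{cases}3a_k+1,&a\in W_k,\\ \min\{x_k+1,3n\},&a\notin W_k.\end{cases}$$
Put $v^1(x):=(m_1(x),x_2-2)$ and $v^2(x):=(x_1-2,m_2(x))$. For $x\in Q$, put $u(x):=\mathbf 1\vee(x-2\cdot\mathbf 1)$. Finally, define $f_A:Q\rightrightarrows Q$ by
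$$f_A(x):=\begin{cases}\{u(x)\},&x\notin Q_+,\\ \{m(x)\},&x\in Q_+,\ a\in W,\\ \operatorname{co}\{v^1(x),v^2(x)\},&x\in Q_+,\ a\notin W.\end{cases}$$

**Lemma 3.2.** *The correspondence $f_A$ is upper order-preserving, and $f_A(x)\ge x-2\cdot\mathbf 1$ for all $x$. Every $\frac14$-fixed point lies in $Q_+$ and has cell $(\omega,\omega)$. The only fixed point is $(3\omega+1)\mathbf 1$.*

*Proof.* The definitions give $m\ge u$ on $Q_+$. Hence $v^1,v^2\le m$ and $f_A(x)\ge x-2\cdot\mathbf 1$.

We first check that $m$ is order-preserving. Let $x\le x'$ in $Q_+$ have cells $a$ and $a'$. We always have $m_k(x)\le\min\{x_k+1,3n\}$, which settles the case $a'\notin W_k$. So let $a'\in W_k$. If $a_k<a'_k$, then $m_k(x)\le x_k+1<3a_k'+1=m_k(x')$. If $a_k=a_k'$, then $a\in W_k$ by (W1), and $m_k(x)=m_k(x')$. Thus $m$ is order-preserving, and so are $v^1$ and $v^2$.

Now take $x\le x'$ in $Q$. We show that $f_A(x)\subseteq f_A(x')^\downarrow$.

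*Case 1: $x\in Q_+$ and $a\notin W$.* It suffices to note that $v^k(x)\le v^k(x')\le m(x')$ for $k=1,2$.

*Case 2: $x\in Q_+$ and $a\in W$.* If $a'\in W$, use $m(x)\le m(x')$. Otherwise, let $b$ be a maximal element of $\{c\in W:a\le c\le a'\}$, so that $b\ne a'$. We claim that $b\in W_k$ and $b_k<a_k'$ for some $k$. This is clear if $b=(\omega,\omega)$. If not, choose $k$ with $b\in W_k$. Then (W2) and maximality force $b_l=a_l'$ for the other index $l$, and the claim follows.

The point $x\vee3b$ has cell $b$. Therefore
$$m_k(x)\le m_k(x\vee3b)=3b_k+1\le x_k'-2.$$
Hence $m(x)\le v^l(x')$, where $l\ne k$.

*Case 3: $x\notin Q_+$.* If $x'\notin Q_+$ or $a'\in W$, use $u(x)\le u(x')$ and $u\le m$. Otherwise, suppose that $x_2<0$; the case $x_1<0$ is handled in the same way. Then $u(x)=(\max\{1,x_1-2\},1)$. If $x_2'\ge3$, this point is below $v^1(x')$. If $x_2'<3$, then $x_1'\ge3$ because $(0,0)\in W$, and the point is below $v^2(x')$.

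It remains to locate the approximate fixed points. If $x\notin Q_+$, then $\|u(x)-x\|>1$. If $a\notin W$, every $y\in f_A(x)$ satisfies $y_1+y_2\le x_1+x_2-1$, so $\|y-x\|\ge\frac12$. If $a\in W_k\setminus\{(\omega,\omega)\}$ and $l\ne k$, then $a\notin W_l$ and $a_l\le n-2$, so $m_l(x)=x_l+1$. On the remaining cell, $f_A$ has the constant value $\{(3\omega+1)\mathbf 1\}$. ∎

*Proof of Theorem 3.1.* The upper bound is Proposition 2.1. By Lemma 2.2, applied with $n$ of order $1/\varepsilon$, it suffices to prove that a $\frac14$-fixed point of $f_A$ costs $\Omega(n)$ deterministic queries and $\Omega(\sqrt n)$ randomized queries. Such a point reveals $\omega$. Moreover, $f_A(x)$ does not depend on $A$ when $x\notin Q_+$, and otherwise it depends on $A$ only through $\sigma(a_1)$ and $\sigma(a_2)$.

Consider a deterministic algorithm that makes at most $n-2$ queries to $\sigma$ on $\{0,\dots,n-1\}$. An adversary keeps a current index $c$, initially $0$, which is always the least unqueried index. A new query at $i\ne c$ is answered by $\bot$. A query at $c$ is answered by the next unqueried index, which becomes current.

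At the end, some $c'>c$ is still unqueried. Let $A_0$ be the set of indices that have been current. Both $A_0$ and $A_0\cup\{c'\}$ agree with all the answers, and their maxima differ. So finding $\omega$ takes at least $n-1$ queries to $\sigma$, and hence at least $(n-1)/2$ queries to $f_A$.

For the randomized bound, let $r:=\lfloor\sqrt{n-1}\rfloor$. For $t=1,\dots,r$, choose $\xi_t$ independently and uniformly in the block $\{(t-1)r+1,\dots,tr\}$, and put $A:=\{0,\xi_1,\dots,\xi_r\}$. Choose $S$ independently and uniformly in $\{1,\dots,r\}$. Obtain $\xi'$ and $A'$ by resampling the $\xi_t$ with $t>S$.

Let $Z$ consist of the $x\in Q_+$ whose cell has a coordinate in $\{\xi_t:t\ge S\}$, and define $Z'$ from $\xi'$ in the same way. The two successor functions agree outside $\{\xi_t,\xi'_t:t\ge S\}$, which gives condition (i) of Lemma 2.3. Lemma 3.2 gives (ii). Given $\xi$, an index in the $t$th block belongs to $\{\xi'_s:s\ge S\}$ with probability at most $\Pr(S=t)+1/r=2/r$. So (iii) holds with $p=4/r$, and $q+1\ge r/12$. ∎

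**A Randomized Algorithm.** In the plane, the exponent $1/2$ in Theorem 3.1 is exact.

**Theorem 3.3.** $\operatorname{ran}(\mathcal U_2,\varepsilon)=O(\varepsilon^{-1/2}\log(1/\varepsilon))$.

*Proof.* Let $N:=\lceil1/\varepsilon\rceil$ and rescale $K$ to $[0,N]^2$. It suffices to find a $1$-fixed point of $g$ in the grid $G:=\{0,\dots,N\}^2$. Define
$$P:=\{a\in G:a\in g(a)^\downarrow\},\qquad A_k:=\{a\in G:y_k\ge a_k+1\text{ for some }y\in g(a)\}.$$
One query decides membership in these sets, and $0\in P$.

*Claim. If $a\in P$ is not a $1$-fixed point, then $a\in A_1\cup A_2$, and $a\in A_k$ implies $a+e_k\in P$.*

Take $y\in g(a)$ with $y\ge a$. The first assertion follows from $\|y-a\|>1$. For the second, let $k=1$. Since $g$ is upper order-preserving, it suffices to show that $a+e_1\in g(a)^\downarrow$. This is clear if $y_1\ge a_1+1$.

Otherwise $y_2>a_2+1$. Choose $w\in g(a)$ with $w_1\ge a_1+1$. As $g(a)$ is the projection of a convex set onto a box, it contains a continuous path from $y$ to $w$ whose first coordinate is nondecreasing. Follow this path until its first coordinate reaches $a_1+1$. Along the way its second coordinate cannot enter $[a_2-1,a_2+1]$, because $a$ is not a $1$-fixed point. The point reached is therefore above $a+e_1$. This proves the claim.

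The set $A_1$ is closed under increasing the second coordinate within $G$. Let $h(i)$ be the least $j$ with $(i,j)\in A_1$, or $N+1$ if there is none. Call column $i$ *good* if $(i,h(i))\in P$. Bisection computes $h(i)$ and tests goodness with $O(\log N)$ queries.

From any $(i,j)\in P$ we can make the following *move* with $O(\log N)$ queries. Bisect between $(i,j)\in P$ and $(N+1,j)\notin P$ to find $i'\ge i$ with $(i',j)\in P$ and $(i'+1,j)\notin P$. If $(i',j)$ is a $1$-fixed point, stop. If not, the claim gives $j<h(i')$.

If $i'$ is good, the move ends at $(i',h(i'))$. Otherwise, bisect between $(i',j)$ and $(i',h(i'))$ to find $a\in P\setminus A_1$ with $a+e_2\notin P$. By the claim, $a$ is a $1$-fixed point.

Thus each move finds either a solution or a good column. If it starts at $(i,h(i))$, the new column satisfies $h(i')>h(i)$, and so $i'>i$.

We finish by sampling, as in Aldous (1983). Put $r:=\lceil\sqrt{N+1}\rceil$ and test $2r$ independent uniform columns. Start at $(i,h(i))$ for the largest good column $i$ found, or at $0$ if none is found, and make up to $r+1$ moves. This succeeds if there are at most $r$ good columns. Otherwise it succeeds whenever the sample meets the $r$ largest good columns, which happens with probability at least $1-e^{-2}>2/3$. ∎

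## 4 Randomized Algorithms in Higher Dimensions

The saving in Theorem 3.3 is special to the plane.

**Theorem 4.1.** *We have*
$$\operatorname{ran}(\mathcal U_3,\varepsilon)=\Omega\Big(\frac1{\varepsilon\log^2(1/\varepsilon)}\Big),\qquad \operatorname{ran}(\mathcal U_d,\varepsilon)=\Theta(1/\varepsilon)\quad\text{for every }d\ge4.$$

By Lemma 2.2, it is enough to construct examples for $d\in\{3,4\}$. We make no attempt to optimize the constants.

**Polytopes along a Path.** Let $b^0=0,b^1,\dots,b^M$ be a path in $\mathbb Z_+^d$ with steps $b^{t+1}=b^t+e_{k_t}$. Assume that
$$b^M\le3n\mathbf 1\quad\text{and}\quad b^{t+12}\ge b^t+\mathbf 1\ \text{ whenever }t+12\le M.\tag{1}$$
Put $R_j:=5^{26-j}$ for $0\le j\le23$, and $R:=R_0$. Each $R_j$ is at least $125$. Throughout, $I$ ranges over the two-element subsets of $\{1,\dots,d\}$. Let $v^I$ be the vector with coordinates $-R$ on $I$ and $5$ elsewhere. Write
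$$\psi_k(y):=\sum_{i\ne k}y_i.$$

For $t<M$, let $V^t$ consist of the point $p^t:=4b^{t+1}+\mathbf 1$ and the points $w(t,s,I)$, for $\max\{0,t-11\}\le s\le t$ and all $I$, where
$$w(t,s,I)_i:=\begin{cases}4b^s_i+5,&i\notin I,\\ 4b^t_i-R_{2(t-s)},&i\in I,\ i\ne k_t,\\ 4b^t_i-R_{2(t-s)+1},&i\in I,\ i=k_t.\end{cases}$$
Put $V^M:=\{4b^M+5\cdot\mathbf 1\}$.

Informally, $p^t$ leads to the next cell of the path. The point $w(t,s,I)$ is a raised copy of $4b^s+v^I$, kept until the leading point overtakes it. The raising keeps the convex hull away from the current cell.

**Lemma 4.2.** *The sets $V^t$ have the following properties.*

*(a) For $t\le M$, we have $V^t-4b^t\subseteq[-R,5]^d$.*

*(b) For $t\le M$, the set $(V^t)^\downarrow$ contains $4b^t+\mathbf 1$ and every $4b^t+v^I$.*

*(c) For $t<M$, we have $V^t\subseteq(V^{t+1})^\downarrow$.*

*(d) For $t<M$, $k=k_t$ and $y\in V^t-4b^t$, we have $\psi_k(y)\le3$ and $4y_k-\psi_k(y)\ge17$.*

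*Proof.* We have $p^t-4b^t=\mathbf 1+4e_{k_t}$. The coordinates of $w(t,s,I)-4b^t$ outside $I$ lie in $[-39,5]$. This gives (a). Part (b) is clear for $t=M$, and for $t<M$ it is witnessed by $p^t$ and $w(t,t,I)$.

If $t+1=M$, part (c) follows from (a). Otherwise $p^t\le p^{t+1}$. For $t-s\le10$ we have $w(t,s,I)\le w(t+1,s,I)$, because $R_j$ decreases with $j$. For $t-s=11$, condition (1) gives $b^{t+1}\ge b^s+\mathbf 1$, and so $w(t,s,I)\le p^t$.

For (d), the point $y=p^t-4b^t$ has $\psi_k(y)=d-1\le3$ and $y_k=5$. For $y=w(t,s,I)-4b^t$, put $\rho:=R_{2(t-s)+1}\ge125$. Then $y_k\ge-\rho$. Some element of $I$ differs from $k$, so $\psi_k(y)\le-5\rho+10$. Hence $4y_k-\psi_k(y)\ge\rho-10\ge17$. ∎

**The Correspondence.** Put $H:=12n+5$, $Q:=[-R,H]^d$ and $Q_+:=[0,H]^d$. For $x\in Q$, let $u(x):=\mathbf 1\vee(x-R\mathbf 1)$. The cell of $x\in Q_+$ is now $a:=\lfloor x/4\rfloor$. Let $\tau$ be the last index with $b^\tau\le a$, and define
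$$E(x):=\{u(x)\}\cup\{(4a+v^I)\wedge H\mathbf 1:|I|=2\},$$
$$E^*(x):=\{w\vee(4a-R\mathbf 1):w\in V^\tau\}.$$
The set $E(x)$ does not depend on the path. Say that $a$ **sees** $b$ if $b\le a$ and at most one coordinate of $a-b$ exceeds $R$. Put $f(x):=\{u(x)\}$ for $x\in Q\setminus Q_+$. On $Q_+$, put
$$f(x):=\begin{cases}\operatorname{co}V^\tau,&a=b^\tau,\\ \operatorname{co}(E(x)\cup E^*(x)),&a\ne b^\tau\text{ and }a\text{ sees }b^\tau,\\ \operatorname{co}E(x),&a\text{ does not see }b^\tau.\end{cases}$$

**Lemma 4.3.** *The correspondence $f$ maps $Q$ into $Q$, is upper order-preserving, and satisfies $f(x)\ge x-(R+4)\mathbf 1$. Every $\frac18$-fixed point lies in $Q_+$, and its cell satisfies $0\le a-b^M\le3\cdot\mathbf 1$.*

*Proof.* The bounds on $f(x)$ follow from (1) and Lemma 4.2(a). We claim that
$$f(x)^\downarrow=\big(\operatorname{co}(E(x)\cup E^*(x))\big)^\downarrow\quad\text{for }x\in Q_+.\tag{2}$$
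If $a=b^\tau$, then $E^*(x)=V^\tau$ by (a). Also $E(x)\subseteq(V^\tau)^\downarrow$ by (b), since $u(x)\le4a+\mathbf 1$. If $a$ does not see $b^\tau$, choose $I$ with $a_i-b_i^\tau>R$ for both $i\in I$. By (a), every point of $E^*(x)$ is then below $(4a+v^I)\wedge H\mathbf 1$. This proves (2).

The correspondence $E$ is upper order-preserving, and so is $E^*$ by (c). Hence $f$ is upper order-preserving on $Q_+$. Moreover, $u$ is order-preserving and $u(x')\in f(x')^\downarrow$ for every $x'\in Q$. So the property holds on all of $Q$.

We now locate the approximate fixed points. If $x\notin Q_+$, then $\|u(x)-x\|>1$. Suppose next that $a=b^t$ with $t<M$, and let $k:=k_t$. The functional $y\mapsto4y_k-\psi_k(y)$ is at most $16$ at $x-4a$. By (d), it is at least $17$ on $f(x)-4a$. So $x$ is at distance at least $\frac17$ from $f(x)$.

Finally, suppose that $a$ is off the path and that $0\le a-b^M\le3\cdot\mathbf 1$ fails. We claim that there is a $k$ such that
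$$\psi_k(w-4a)\le-1\ \text{ for all }w\in V^\tau,\quad\text{and}\quad a_j\ge1\ \text{ for some }j\ne k.\tag{3}$$
If $\tau<M$, take $k:=k_\tau$. Maximality of $\tau$ gives $a_k=b_k^\tau$, so $\psi_k(a-b^\tau)\ge1$, and (3) follows from (d). If $\tau=M$, then $a_j-b_j^M\ge4$ for some $j$. Any $k\ne j$ then gives $\psi_k(w-4a)\le15-16$.

We check that $\psi_k(y-4a)\le-1$ for every $y\in E(x)\cup E^*(x)$. The coordinates of $u(x)-4a$ are at most $1$, and the $j$th is at most $-3$, so the inequality holds for $u(x)$. For every other $y$, the coordinates of $y-4a$ are at most $5$. If one of them other than the $k$th is at most $-R$, the inequality is clear. The only remaining possibility is that $y$ agrees with some $w\in V^\tau$ outside coordinate $k$, and then (3) applies.

Since $\psi_k(x-4a)\ge0$, the point $x$ is at distance at least $\frac13$ from $f(x)$. ∎

**A Random Path.** The multiscale distribution below follows the idea of Häggström and Mossel (1998).

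*Proof of Theorem 4.1.* Put $r:=d-2$ and $J:=\lfloor\log_2n\rfloor$. For $0\le j\le J$, set
$$\alpha_j:=\frac1{J+1}\ \text{ if }d=3,\qquad\alpha_j:=\frac{2^{-j/4}}7\ \text{ if }d=4.$$
In both cases $\sum_j\alpha_j\le1$. Consider the dyadic blocks $D=\{m2^j,\dots,(m+1)2^j-1\}$ with $0\le j\le J$ and $0\le m2^j<n$. For each such block and each $i\le r$, choose $\xi_{i,D}$ independently and uniformly in $[0,\alpha_j]$. For $0\le h\le n$, define
$$\gamma_i(h):=\Big\lfloor\sum_{0\le l<h}\ \sum_{D\ni l}\xi_{i,D}\Big\rfloor,$$
$$c(h):=\Big(h+\gamma_1(h),\dots,h+\gamma_r(h),\ 3h-\sum_{i\le r}\gamma_i(h),\ h\Big).$$

The increments of each $\gamma_i$ are $0$ or $1$. So the coordinates of $c(h+1)-c(h)$ lie in $\{1,2,3\}$ and sum to $d+2\le6$. Join consecutive points $c(h)$ by unit steps, taken in nondecreasing order of direction. This gives a path with $M=(d+2)n$ that satisfies (1). Let $f$ be its correspondence. Every $c(h)$ lies on the hyperplane
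$$c_1+\dots+c_{d-1}=(d+1)c_d.\tag{4}$$

For a cell $a$, let $C(a)$ be the set of integer points $c$ satisfying (4) for which at least $d-1$ coordinates of $a-c$ lie in $\{0,\dots,R+3\}$. Any $d-1$ coordinates determine a point of (4), so $|C(a)|\le d(R+4)^{d-1}$. If $a$ sees $b^t$, then $c(\lfloor t/(d+2)\rfloor)\in C(a)$.

Choose $S$ independently and uniformly in $\{0,\dots,n-1\}$, and resample all $\xi_{i,D}$ with $\min D\ge S$. Primes denote the objects built from the new variables. Let $Z$ consist of the $x\in Q_+$ whose cell $a$ satisfies $c(h)\in C(a)$ for some $h\ge S$, and define $Z'$ likewise. The pairs $(f,Z)$ and $(f',Z')$ are exchangeable. We verify the conditions of Lemma 2.3 with $\delta=\frac18$.

For (i), the two paths agree up to the index $t_0:=(d+2)S$, and $f=f'$ outside $Q_+$. Let $x\in Q_+\setminus(Z\cup Z')$. If $b^{t_0}\not\le a$, then $\tau=\tau'<t_0$. As $V^\tau$ depends only on $b^0,\dots,b^{\tau+1}$, we get $f(x)=f'(x)$. If $b^{t_0}\le a$, then $\tau,\tau'\ge t_0$. In this case $a$ sees neither $b^\tau$ nor $(b')^{\tau'}$, so both values equal $\operatorname{co}E(x)$.

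Condition (ii) follows from Lemma 4.3, since $b^M=c(n)$.

For (iii), condition on $\xi$ and $S$, and let $h=S+\ell\le n$ with $\ell\ge1$. The interval $\{S,\dots,h-1\}$ contains a dyadic block $D$ of length $2^j>\ell/4$. Given all the other variables, the sum defining $\gamma_i'(h)$ is uniform on an interval of length $2^j\alpha_j$, through its dependence on $\xi'_{i,D}$. These variables are independent over $i$. So $c'(h)$ takes any specified value with probability at most $(2^j\alpha_j)^{-r}\le\beta(\ell)$, where
$$\beta(\ell):=\frac{4(J+1)}{\ell}\ \text{ if }d=3,\qquad\beta(\ell):=\frac{392}{\ell^{3/2}}\ \text{ if }d=4.$$
Put $\beta(0):=1$. A point $c$ can equal $c'(h)$ only for $h=c_d$. Averaging over $S$ and summing over $C(a)$ therefore gives
$$\Pr(x\in Z'\mid\xi)\le\frac{d(R+4)^{d-1}}n\sum_{\ell=0}^n\beta(\ell).$$
This is $O(n^{-1}\log^2n)$ for $d=3$ and $O(n^{-1})$ for $d=4$.

By Lemma 2.3, a $\frac18$-fixed point costs $\Omega(n/\log^2n)$ and $\Omega(n)$ randomized queries, respectively. The side of $Q$ is $O(n)$, so Lemma 2.2 and Proposition 2.1 complete the proof. ∎

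## 5 Order-Preserving Correspondences

One may hope to restore bisection by asking that $\mathrm{id}_K-\Gamma$ be lower order-preserving as well. For convex values, this works in the plane and fails in every higher dimension.

**The Planar Case.** We use two known results on order-preserving self-maps of an $N\times N$ grid. A fixed point can be found deterministically with $O(\log^2N)$ queries (Dang, Qi and Ye (2020)). Even randomized algorithms need $\Omega(\log^2N)$ queries (Etessami et al. (2020, Theorem 4.1)).

**Theorem 5.1.** *Both $\operatorname{det}(\mathcal O_2,\varepsilon)$ and $\operatorname{ran}(\mathcal O_2,\varepsilon)$ are $\Theta(\log^2(1/\varepsilon))$.*

*Proof.* We use the elementary fact that a compact convex set $C\subseteq\mathbb R^2$ contains the center of the smallest box containing it. To see this, let the box be $[-s_1,s_1]\times[-s_2,s_2]$, and suppose that $\langle p,\cdot\rangle>0$ on $C$. After reflecting coordinates, we may assume $p\ge0$. Points of $C$ on the left and bottom sides give $p_2s_2>p_1s_1$ and $p_1s_1>p_2s_2$, a contradiction.

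Let $\Gamma\in\mathcal O_2$ and $f:=\mathrm{id}_K-\Gamma$. The maximum and the minimum of each coordinate over $f(x)$ are order-preserving in $x$. So the centers of the boxes form an order-preserving selection of $f$. Composing with $\Pi_K$ gives an order-preserving selection $h$ of $g$. For $N:=\lceil1/\varepsilon\rceil$, a fixed point $a$ of the grid map $a\mapsto\lfloor Nh(a/N)\rfloor$ yields the $\varepsilon$-solution $a/N$.

For the lower bound, let $T$ be an order-preserving self-map of $\{0,\dots,N-1\}^2$. Put $a(x):=\lfloor Nx\rfloor\wedge(N-1)\mathbf 1$ and $h(x):=(T(a(x))+\frac12\mathbf 1)/N$. Then $\mathrm{id}_K-h\in\mathcal O_2$. If $\varepsilon<1/(2N)$, every $\varepsilon$-solution $x$ satisfies $T(a(x))=a(x)$. ∎

**Adding a Dimension.** Each lower bound of Sections 3 and 4 holds for order-preserving correspondences in one more dimension.

**Theorem 5.2.** *For every $d\ge3$, we have $\operatorname{det}(\mathcal O_d,\varepsilon)=\Theta(1/\varepsilon)$. Moreover,*
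$$\operatorname{ran}(\mathcal O_3,\varepsilon)=\Omega(\varepsilon^{-1/2}),\qquad\operatorname{ran}(\mathcal O_4,\varepsilon)=\Omega\Big(\frac1{\varepsilon\log^2(1/\varepsilon)}\Big),$$
*and $\operatorname{ran}(\mathcal O_d,\varepsilon)=\Theta(1/\varepsilon)$ for every $d\ge5$.*

The idea is to replace each value by a cone over it, with the vertex below the base. This creates fixed points at intermediate heights. We arrange that every one of them solves a copy of the original problem.

**Lemma 5.3.** *Let $\kappa\ge1$ and $0<\eta\le1$. There are $C,\delta>0$, depending only on $\kappa$ and $\eta$, with the following property. For every cube $Q\subseteq\mathbb R^d$ of side $\rho\ge1$, there are a box $B\subseteq\mathbb R^{d+1}$ with sides at most $C\rho$ and a map $\pi:B\to Q$. To each compact- and convex-valued, upper order-preserving $f:Q\rightrightarrows Q$ with $f(x)\ge x-\kappa\mathbf 1$, one can associate a compact- and convex-valued, order-preserving $\hat f:B\rightrightarrows B$ such that*

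*(i) $\hat f(w)$ is determined by $w$ and $f(\pi(w))$;*

*(ii) $\pi$ sends $\delta$-fixed points of $\hat f$ to $\eta$-fixed points of $f$.*

*Proof.* Translate $Q$ to $[\kappa,\kappa+\rho]^d$, and put
$$\Delta:=\rho+2\kappa,\qquad J:=\lceil8\kappa/\eta\rceil,\qquad\delta:=\frac\eta{16(\kappa+1)}.$$
For $\theta\in[0,1]$ and $x\in Q$, define
$$G_\theta(x):=\big\{\big((1-s)x+sy+\kappa(s-\theta)\mathbf 1,\ s\big):y\in f(x),\ s\in[0,1]\big\}.$$
This is the convex hull of the vertex $(x-\kappa\theta\mathbf 1,0)$ and the base $(f(x)+\kappa(1-\theta)\mathbf 1)\times\{1\}$. It is a compact subset of $[0,\Delta]^d\times[0,1]$.

Comparing points with the same $s$ shows that $G_\theta$ is upper order-preserving. Since $f(x)\ge x-\kappa\mathbf 1$, the vertex is the least element of $G_\theta(x)$. The vertex increases with $x$, so $G_\theta$ is also lower order-preserving.

Let $B:=[-(2J+1)\Delta,(2J+1)\Delta]^d\times[0,1]$. For $(x,z)\in B$ with $z\ge\frac12$, put $j=j(z):=\lfloor2Jz\rfloor$ and
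$$\pi(x,z):=\Pi_Q(x-j\Delta\mathbf 1),\qquad\hat f(x,z):=G_{j/(2J)}(\pi(x,z))+(j\Delta\mathbf 1,0).$$
For $z<\frac12$, use the order-reversing isometry $\iota(x,z):=(-x,1-z)$, and put
$$\pi(x,z):=\pi(\iota(x,z)),\qquad\hat f(x,z):=\iota\big(\hat f(\iota(x,z))\big),\qquad j(z):=-j(1-z)-1.$$
Property (i) is clear. The function $j$ is nondecreasing on $[0,1]$, and in all cases
$$\hat f(x,z)\subseteq[j(z)\Delta,(j(z)+1)\Delta]^d\times[0,1].\tag{5}$$
Moreover, the last coordinate takes every value in $[0,1]$ on $\hat f(x,z)$.

Let $(x,z)\le(x',z')$. If $j(z)<j(z')$, match points of the two values that have the same last coordinate. By (5), this gives both order conditions. If $j(z)=j(z')$, then $z$ and $z'$ are both at least $\frac12$ or both less than $\frac12$. The two conditions then follow from those for $G_\theta$, because conjugation by $\iota$ interchanges them. Thus $\hat f$ is order-preserving.

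To prove (ii), let $(x,z)$ be a $\delta$-fixed point. By symmetry, assume $z\ge\frac12$. Write $\bar x:=\pi(x,z)$ and $\theta:=j/(2J)$. There are $y\in f(\bar x)$ and $s\in[0,1]$ with $|s-z|\le\delta$ such that the point $p:=(1-s)\bar x+sy$ satisfies
$$\|x-j\Delta\mathbf 1-p\|\le\delta+\kappa|s-\theta|\le\delta+\kappa\Big(\delta+\frac1{2J}\Big)\le\frac\eta8.$$
As $p\in Q$, applying $\Pi_Q$ gives $s\|y-\bar x\|=\|\bar x-p\|\le\eta/8$. Since $s\ge\frac14$, we conclude that $\|y-\bar x\|\le\eta$. ∎

*Proof of Theorem 5.2.* Apply Lemma 5.3 to the planar examples with $(\kappa,\eta)=(2,\frac14)$, and to those of Section 4 with $(\kappa,\eta)=(R+4,\frac18)$. Lemmas 3.2 and 4.3 supply the hypotheses. We obtain order-preserving examples in dimensions $3$, $4$ and $5$, on boxes with sides $O(n)$, and with $\delta$ independent of $n$. By (i) and (ii), they inherit the query bounds proved for the original examples. Now apply Lemma 2.2 and Proposition 2.1. ∎

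**Remark 5.1.** Besides the logarithmic gaps, two questions remain. We have placed $\operatorname{ran}(\mathcal O_3,\varepsilon)$ only between the orders $\varepsilon^{-1/2}$ and $\varepsilon^{-1}$. Also, our examples are discontinuous, as the theorem of Nishimura and Ok permits. We do not know whether a polynomial lower bound holds in some fixed dimension for convex-valued correspondences that are also uniformly Lipschitz in the Hausdorff metric.

## 6 Applications

**General Hilbert Lattices.** The lower bounds do not depend on the shape of the domain. For a subset $K$ of a Hilbert lattice, define $\varepsilon$-solutions and the two classes of correspondences as in Section 2, using the Hilbert norm.

**Proposition 6.1.** *Let $K$ be a weakly compact and convex sublattice of a separable Hilbert lattice, with affine dimension at least $d$. The lower bounds of Theorems 3.1, 4.1 and 5.2 for dimension $d$ hold on $K$, with constants depending on $K$.*

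*Proof.* Fix $z_0\in K$. The convex cone $C:=\mathbb R_+(K-z_0)$ is closed under $\vee$. The identity $(c-c')^+=c\vee c'-c'$ then shows that $C-C$ is a Riesz subspace.

An Archimedean Riesz space of dimension at least $d$ contains $d$ pairwise disjoint nonzero positive vectors (Luxemburg and Zaanen (1971, §26)). Choose such vectors $u_1,\dots,u_d\in C-C$ of norm one. Disjoint positive vectors in a Hilbert lattice are orthogonal (Nishimura and Ok (2012, Lemma 2.1)).

The $u_i$ are parallel to the affine hull of finitely many points of $K$. Let $z$ be a relative interior point of the convex hull of those points. For small $\rho>0$, the map
$$\Phi(t):=z+\rho\sum_it_iu_i$$
sends $[0,1]^d$ into $K$. Let $\Psi(x)$ be the projection of $(\langle x-z,u_i\rangle/\rho)_{i\le d}$ onto $[0,1]^d$. Both maps are order-preserving, $\Psi$ is $1/\rho$-Lipschitz, and $\Psi\circ\Phi$ is the identity.

Each of our examples on the unit cube has the form $\mathrm{id}-F$ with $F$ a self-correspondence. As in Lemma 2.2, $\Psi$ sends an $\varepsilon$-solution for $\mathrm{id}_K-\Phi\circ F\circ\Psi$ to an $\varepsilon/\rho$-fixed point of $F$. ∎

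In particular, the deterministic $\Omega(1/\varepsilon)$ bound holds on every domain covered by the theorem of Nishimura and Ok, except points and segments.

**Game Theory.** A best response correspondence is order-preserving in our sense exactly when it increases in the weak set order; see Che, Kim and Kojima (2026) for this order. Consider two-person games in which a query at the profile $(x,x')$ reveals both payoff functions $U_1(\cdot,x')$ and $U_2(x,\cdot)$. An **$\varepsilon$-equilibrium** is a profile at which neither player can gain more than $\varepsilon$ by deviating.

**Proposition 6.2.** *Consider the two-person games with action spaces $[0,1]^d$ whose payoffs are concave and $1$-Lipschitz in own actions and whose best response correspondences are order-preserving. Payoffs may be discontinuous in the opponent's action. Finding an $\varepsilon$-equilibrium requires $\Omega(1/\varepsilon)$ deterministic queries if $d\ge3$, and $\Omega(1/\varepsilon)$ randomized queries if $d\ge5$.*

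*Proof.* Let $\mathrm{id}-F$ be one of the examples of Theorem 5.2, and put
$$U_1(x,x'):=-\operatorname{dist}(x,F(x')),\qquad U_2(x,x'):=-\|x-x'\|.$$
These payoffs are concave and $1$-Lipschitz in own actions. The best responses are $F(x')$ and $\{x\}$, and each yields payoff zero. A query to the game costs one query to $F$. At an $\varepsilon$-equilibrium, $\operatorname{dist}(x',F(x'))\le2\varepsilon$, so the bounds for these examples apply. ∎
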